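\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,enumitem,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem*{exs}{Examples}

\newcommand{\veps}{\varepsilon}
\newcommand{\whn}{\widehat{\theta}_{n}}
\newcommand{\T}{^{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\numberwithin{equation}{section}

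\begin{document}

\title{Exact almost sure rates in triangular arrays of nearly unstable processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nearly unstable autoregression is a triangular array whose companion matrix $A_n$ changes from row to row, while the noise stays the same. This paper describes the OLS estimator along one path of that noise. Let $W_n$ be the Wald statistic of the $n$-th row, and let $N_n$ count the positions taken by $(\ln k, \mathrm{sp}(A_k))$ for $k \leq n$, the eigenvalues being located on a hyperbolic grid of the unit disk. We prove that $\max_{k \leq n} W_k \sim 2 \ln N_n$ almost surely, assuming only $\rho(A_n) \leq 1$ and an i.i.d.\ noise with a moment of order greater than 2. The roots may be complex, multiple or on the unit circle, and they need not converge. Strong consistency follows for every such array. With one real near-unit root, the law of the iterated logarithm holds with a constant that can be any number in $[1,2]$. With a complex pair, it can fail for a smooth and convergent array. The proofs rest on a holomorphic mixture of supermartingales and on a second moment computation.
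\end{abstract}

\maketitle

\section{Introduction and motivation}

We are interested in the pathwise behavior of least squares (OLS) near the edge of stationarity. In an autoregression with fixed coefficients, the OLS estimator is always strongly consistent, see \citet{LaiWei83}, but its limit distribution changes abruptly when a root reaches the unit circle, see \citet{ChanWei88}. The transition is usually studied through the triangular array
\begin{equation}
\label{Model}
\forall\, n \geq 1,\ \forall\, 1 \leq k \leq n, \qquad X_{n,k} = \sum_{i=1}^p \theta_{n,i}\, X_{n,k-i} + \veps_k,
\end{equation}
in which the companion matrix $A_n$ of $\theta_n = (\theta_{n,1}, \ldots, \theta_{n,p})\T$ has spectral radius $\rho_n = 1 - 1/v_n$ with $1 \ll v_n \ll n$. For $p=1$, \citet{GiraitisPhillips06} and \citet{PhillipsMagdalinos07} prove that the OLS estimator $\whn$ of the $n$-th row is asymptotically normal at rate $\sqrt{n v_n}$. For any $p$, \citet{BadreauProia23a} obtain consistency in probability and asymptotic normality when $A_n$ tends to a matrix with distinct nonzero eigenvalues whose unit roots are real. A test on the order of $v_n$ is derived in \citet{BadreauProia23b}.

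The noise in \eqref{Model} carries a single index. This plays no role in the results above, which concern one row at a time. However, it makes $(\whn)$ a stochastic process, and one may ask what its paths look like. \emph{Is the estimator strongly consistent along the array, and what replaces the law of the iterated logarithm (LIL)?} The usual arguments do not apply: the whole past is recomputed whenever $\theta_n$ changes, so that the score is not a martingale in $n$.

Let $W_n$ be the Wald statistic of the $n$-th row at the true parameter. Our answer is that
\begin{equation}
\label{IntroLaw}
\max_{k \leq n} W_k \sim 2 \ln N_n \qquad \text{a.s.}
\end{equation}
for every non-explosive array, where $N_n$ is an explicit count of the positions visited by the sample size and the spectrum up to row $n$. The almost sure rate thus depends on the route followed by the eigenvalues. Two arrays with the same limit matrix, the same spectral radii and the same noise may have $W_n$ of order $\ln \ln n$ for the first, and of order $\ln n$ infinitely often for the second.

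Let us compare this with earlier work. For constant coefficients, the martingale bound of \citet{LaiWei82} gives $W_n = O(\ln n)$. The LIL is classical in the stable case, see \textit{e.g.} \citet{Duflo97}, and almost sure bounds in the presence of unit roots are found in \citet{Potscher89}, \citet{Nielsen05} and \citet{Bauer09}. For arrays, the closest results we know are the moderate deviation principles of \citet{MiaoWangYang15} for $p=1$ and of \citet{Proia20} for any $p$. The latter needs a Gaussian-type integrability condition, and $\alpha < 1/3$ when $v_n = n^\alpha$. Such principles concern the law of a single row, whereas \eqref{IntroLaw} is decided by the dependence between rows. We are not aware of an exact almost sure rate for a nearly unstable array, even when $p=1$.

The shape of \eqref{IntroLaw} has precedents for sums of independent variables. \citet{Weber90} describes the LIL along a subsequence by counting the geometric blocks it meets, and \citet{Chen15} turns the upper limit of the LIL into a limit by taking a running maximum. The order $\ln n$ produced by a large set of frequencies goes back to \citet{SalemZygmund54}.

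Section \ref{SecResults} contains the hypotheses, the results and some examples. The proofs are given in Section \ref{SecTools}. Section \ref{SecAppli} applies the main theorem to coefficients that depend on the noise, and closes with some open questions.

\section{Main results}
\label{SecResults}

Let $\Theta$ be the set of $\theta \in \dR^p$ whose companion matrix $A_\theta$ satisfies $\rho(A_\theta) \leq 1$, and let $e_1 = (1,0,\ldots,0)\T$. For $\theta \in \Theta$, set $\Phi_0(\theta) = 0$ and
\begin{equation*}
\Phi_t(\theta) = A_\theta\, \Phi_{t-1}(\theta) + \veps_t\, e_1, \quad S_k(\theta) = \sum_{t=1}^k \Phi_{t-1}(\theta)\, \Phi_{t-1}(\theta)\T, \quad M_k(\theta) = \sum_{t=1}^k \Phi_{t-1}(\theta)\, \veps_t.
\end{equation*}
Other initial values are treated in Remark \ref{RemInit}. Denoting by $\sigma^2$ the variance of the noise, the Wald statistic is
\begin{equation*}
W_k(\theta) = \sigma^{-2}\, M_k(\theta)\T S_k(\theta)^{-1} M_k(\theta),
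\end{equation*}
with the Moore--Penrose inverse if $S_k(\theta)$ is singular. For the array \eqref{Model} we write $S_n = S_n(\theta_n)$, so that
\begin{equation*}
W_n = W_n(\theta_n) = \sigma^{-2}\, (\whn - \theta_n)\T S_n\, (\whn - \theta_n).
\end{equation*}
It costs nothing to allow a whole set of coefficients in each row. The main theorem uses the first two hypotheses below. The third one serves for Corollary \ref{CorLIL}, and contains the setting of \citet{BadreauProia23a} with one unit root.

\begin{enumerate}[label=(H$_\arabic*$)]
\item \label{H1} \textit{Noise}. The variables $(\veps_t)$ are i.i.d.\ with mean zero and variance $\sigma^2 > 0$, and $\dE[|\veps_1|^{2+\nu}] < +\infty$ for some $\nu > 0$.
\item \label{H2} \textit{Coefficients}. $(\cT_n)$ is a deterministic sequence of subsets of $\Theta$, infinitely many of which are nonempty. We speak of an \emph{array} when $\cT_n = \{\theta_n\}$ for all $n$.
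\item \label{H3} \textit{One real near-unit root}. The array satisfies $A_n \to A$, where $A$ has a simple eigenvalue at $1$ or $-1$ and $p-1$ eigenvalues of modulus less than 1. Moreover, $\rho_n = \rho(A_n) = 1 - 1/v_n$ with $1 \ll v_n \ll n$.
\end{enumerate}

\subsection{Counting the positions of the spectrum}

An integer $k \geq 1$ belongs to \emph{generation} $j = \lceil \log_2 k \rceil$. In generation $j$, split the closed unit disk into the rings
\begin{equation*}
\{ 2^{-i-1} < 1 - |\lambda| \leq 2^{-i} \} \quad (0 \leq i < j) \qquad \text{and} \qquad \{ 1 - |\lambda| \leq 2^{-j} \} \quad (i = j),
\end{equation*}
and cut the $i$-th ring into $2^i$ equal half-open sectors, starting from the argument 0. The resulting $2^{j+1}-1$ sets are the \emph{boxes} of generation $j$. Boxes of different generations are regarded as different objects. This is the usual dyadic tiling of the hyperbolic disk, stopped at a distance of order $1/k$ from the circle.

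The \emph{cell} of a pair $(k,\theta)$ is the unordered list, with multiplicities, of the $p$ boxes of the generation of $k$ that contain the eigenvalues of $A_\theta$. We set
\begin{equation*}
N_n = \text{number of distinct cells among the pairs } (k,\theta) \text{ with } k \leq n \text{ and } \theta \in \cT_k.
\end{equation*}
Under \ref{H2}, $N_n \to +\infty$. For an array, $\log_2 n \leq N_n \leq n$.

\subsection{OLS estimation}

\begin{thm}
\label{ThmMain}
Under \ref{H1} and \ref{H2},
\begin{equation*}
\lim_{n \to +\infty}\ \frac{1}{2 \ln N_n}\ \max_{k \leq n}\ \sup_{\theta \in \cT_k} W_k(\theta) = 1 \qquad \text{a.s.}
\end{equation*}
In particular, for any array and any deterministic $a_n$ increasing to infinity,
\begin{equation}
\label{Limsup}
\limsup_{n \to +\infty} \frac{W_n}{2 a_n} = \limsup_{n \to +\infty} \frac{\ln N_n}{a_n} \qquad \text{a.s.}
\end{equation}
\end{thm}
\begin{proof}
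See Sections \ref{SecUpper} and \ref{SecLower}. Formula \eqref{Limsup} follows because $W_n/a_n$ and $\max_{k \leq n} W_k / a_n$ have the same upper limit.
\end{proof}

The same formula covers stable, nearly unstable, local-to-unity and unstable rows, although their limit distributions differ. Its first consequence is the strong consistency.

\begin{cor}
\label{CorCons}
Under \ref{H1} and \ref{H2}, every array satisfies
\begin{equation*}
\big\Vert \whn - \theta_n \big\Vert^2 = O\Big( \frac{\ln N_n}{n} \Big) = O\Big( \frac{\ln n}{n} \Big) \qquad \text{a.s.}
\end{equation*}
\end{cor}
\begin{proof}
See Section \ref{SecCor}.
\end{proof}

When $\rho_n < 1$, let $\Gamma_n = \sigma^2 \sum_{\ell \geq 0} A_n^\ell\, e_1 e_1\T (A_n\T)^\ell$ be the stationary covariance. The next result gives a condition under which $S_n$ may be replaced by $n \Gamma_n$ in \eqref{Limsup}.

\begin{prop}
\label{PropCov}
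Under \ref{H1} and \ref{H2}, any array with $n(1-\rho_n)/\ln N_n \to +\infty$ satisfies
\begin{equation*}
n^{-1}\, \Gamma_n^{-1/2} S_n\, \Gamma_n^{-1/2} \longrightarrow I_p \qquad \text{a.s.}
\end{equation*}
\end{prop}
\begin{proof}
See Section \ref{SecCor}.
\end{proof}

\begin{cor}
\label{CorLIL}
Assume \ref{H1}, \ref{H2} and \ref{H3}, and let $N'_n$ be the number of distinct pairs $(\lceil \log_2 k \rceil, \lfloor \log_2 v_k \rfloor)$ with $k \leq n$. Then
\begin{equation*}
\limsup_{n \to +\infty} \frac{W_n}{2 \ln \ln n} = \kappa \quad \text{a.s.}, \qquad \text{where} \quad \kappa = \limsup_{n \to +\infty} \frac{\ln N'_n}{\ln \ln n} \in [1,2].
\end{equation*}
If $(v_n)$ is nondecreasing, then $\kappa = 1$. For any $0 < \alpha < 1$, every $\kappa \in [1,2]$ is attained by some sequence $v_n = n^{\alpha + o(1)}$.
\end{cor}
\begin{proof}
See Section \ref{SecCor}.
\end{proof}

\begin{rem}
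Under \ref{H3}, the condition of Proposition \ref{PropCov} reads $v_n = o(n/\ln \ln n)$. For $p=1$ we have $\Gamma_n \sim \sigma^2 v_n/2$, so that under this condition
\begin{equation*}
\limsup_{n \to +\infty} \sqrt{\frac{n\, v_n}{4 \ln \ln n}}\ \big| \whn - \theta_n \big| = \sqrt{\kappa} \qquad \text{a.s.}
\end{equation*}
The asymptotic variance of $\sqrt{n v_n}\, (\whn - \theta_n)$ is 2 whatever the value of $\kappa$. It therefore does not determine the constant of the LIL.
\end{rem}

\begin{exs}
We write $a_n \asymp b_n$ when $a_n/b_n$ is bounded away from zero and infinity.
\begin{itemize}
\item If $\theta_n$ is constant, each generation contains one visited cell. Hence $\limsup W_n/(2 \ln \ln n) = 1$ a.s., for any location and multiplicity of the unit roots.
\item The same holds if the eigenvalues of $A_n$ are real and each of them is monotone in $n$. Indeed, each eigenvalue crosses each point $\pm(1 - 2^{-i})$ at most once, so that $N_n \asymp \ln n$.
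\item Let $p = 2$ and let $A_n$ have the eigenvalues
\begin{equation*}
(1 - n^{-\alpha})\, \mathrm{e}^{\pm \mathrm{i} (\omega + n^{-\beta})}, \qquad 0 < \omega < \pi, \quad 0 < \alpha < 1, \quad \beta > 0.
\end{equation*}
During generation $j$ they sweep an arc of length of order $2^{-j\beta}$, in steps much smaller than the size $2^{-j\alpha}$ of their boxes. If $\beta \geq \alpha$, then $N_n \asymp \ln n$ and the usual LIL holds. If $\beta < \alpha$, then $N_n \asymp n^{\alpha - \beta}$ and
\begin{equation*}
\limsup_{n \to +\infty} \frac{W_n}{2 \ln n} = \alpha - \beta \qquad \text{a.s.}
\end{equation*}
Neither $\rho_n$ nor the limit of $A_n$ depends on $\beta$.
\end{itemize}
\end{exs}

\section{Technical tools}
\label{SecTools}

We may assume that $\sigma = 1$ and $\nu \leq 1$. Set $q = 2 + \nu$, fix $\gamma > 0$ such that $q(1/2 - \gamma) > 1$, and let $b_k = k^{1/2-\gamma}$. The positive constants $C$ and $c$ may change at each occurrence, and depend only on $p$, $\nu$, $\gamma$ and the law of the noise. The filtration is $\cF_t = \sigma(\veps_1, \ldots, \veps_t)$. The operator and Frobenius norms are denoted by $\Vert \cdot \Vert_\op$ and $\Vert \cdot \Vert_F$.

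For complex sequences $\xi, \xi'$ indexed by $t \geq 1$ and a power series $f = \sum_h f_h z^h$, let
\begin{equation*}
\langle \xi, \xi' \rangle_k = \sum_{t=1}^k \xi_t\, \xi'_t, \qquad \Vert \xi \Vert_k^2 = \sum_{t=1}^k |\xi_t|^2, \qquad (f * \xi)_t = \sum_{h=0}^{t-1} f_h\, \xi_{t-h}.
\end{equation*}
A series with $f_0 = 0$ is identified with the sequence $(f_h)_{h \geq 1}$. For $u, \lambda \in \dC^p$, put
\begin{equation*}
f_{u,\lambda}(z) = \frac{u_1 z + \cdots + u_p z^p}{(1 - \lambda_1 z) \cdots (1 - \lambda_p z)},
\end{equation*}
and let $\cR_m$ be the class of these series with $\max_i |\lambda_i| \leq 1 + 1/m$. When $\lambda$ is the spectrum of $A_\theta$, we have $u\T \Phi_{t-1}(\theta) = (f_{u,\lambda} * \veps)_t$ and we set $\cK_\theta = \{ f_{u,\lambda} : u \in \dR^p \}$. Since $W_k(\theta)$ is the squared norm of the projection of $(\veps_1, \ldots, \veps_k)$ on the regressors,
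\begin{equation}
\label{VarW}
W_k(\theta) = \sup_{f \in \cK_\theta} \frac{\langle f * \veps, \veps \rangle_k^2}{\Vert f * \veps \Vert_k^2} = \sup_{f \in \cK_\theta} \big( 2 \langle f * \veps, \veps \rangle_k - \Vert f * \veps \Vert_k^2 \big) \leq \Vert \veps \Vert_k^2,
\end{equation}
with $0/0 = 0$. In particular, suprema of $W_k(\theta)$ over $\theta$ are lower semicontinuous in the noise, hence measurable.

For a scalar $|\lambda| \leq 1$, let $\psi_\lambda(z) = z/(1 - \lambda z)$ and $d_k(\lambda) = 1 - |\lambda| + 1/k$. Then
\begin{equation}
\label{Kernel}
\Vert \psi_\lambda \Vert_k^2 \leq \sum_{h=1}^k |\lambda|^{h-1} \leq \min \Big( k, \frac{2}{d_k(\lambda)} \Big).
\end{equation}
In the generation of $k$, the box of $\lambda$ has a diameter of order $d_k(\lambda)$ and an area of order $d_k(\lambda)^2$. Finally, if $m = 2^j$, there are at most $(4m)^p$ cells of generation $j$ or less.

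\subsection{Linear algebra}

Our first lemma takes the place of a diagonalization of the companion matrix.

\begin{lem}
\label{LemGrowth}
Any $f \in \cR_m$ satisfies $h |f_h|^2 \leq C \Vert f \Vert_m^2$ for $1 \leq h \leq m$, and $\Vert f \Vert_m \leq C (m/\ell)^C \Vert f \Vert_\ell$ for $p \leq \ell \leq m$.
\end{lem}
\begin{proof}
We have $f_h = u\T A^{h-1} e_1$, where $A$ is the companion matrix with spectrum $\lambda$. For $1 \leq s \leq m$, the eigenvalues of $A^s$ have modulus at most $\mathrm{e}$. The Cayley--Hamilton theorem for $A^s$ gives
\begin{equation}
\label{CH}
\forall\, h > ps, \qquad |f_h|^2 \leq C \sum_{i=1}^p |f_{h-is}|^2.
\end{equation}
The first claim is obvious for $h \leq p$. Otherwise it follows by averaging \eqref{CH} over $1 \leq s \leq (h-1)/p$. Summing \eqref{CH} over $as < h \leq (a+1)s$, successively for $a = p, \ldots, 2p-1$, gives $\Vert f \Vert_{2ps} \leq C \Vert f \Vert_{ps}$. Iterating from $s = \lfloor \ell/p \rfloor$ proves the second claim.
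\end{proof}

The second lemma builds a feedback of prescribed energy that acts on a single root and its conjugate.

\begin{lem}
\label{LemFeed}
Let $x$ be large enough, $k \geq x^5$, $|\lambda| \leq 1$ and $0 \leq y \leq 2x$. There is $\beta \in \dC$ with $|\beta| \leq x^2 \sqrt{d_k(\lambda)/k}$ and the following property. If $\phi = (\beta \psi_\lambda + \bar{\beta} \psi_{\bar{\lambda}})/2$, if $T$ is the real $k \times k$ matrix of $\xi \mapsto \phi * \xi$ and if $U = T(I-T)^{-1}$, then
\begin{equation*}
\Vert (I-T)^{-1} \Vert_\op \leq 2, \qquad \Vert U \Vert_\op \leq 3 \qquad \text{and} \qquad \Vert U \Vert_F^2 = y.
\end{equation*}
\end{lem}
\begin{proof}
Let $d = d_k(\lambda)$ and $a^* = x^2 \sqrt{d/k}$, so that $x^2/k \leq a^* \leq 1/4$. For $0 \leq a \leq a^*$, take $\beta = -a\lambda$ if $|\lambda| \geq 1/2$ and $\beta = -a$ otherwise.

If $|\lambda| < 1/2$, then $\Vert T \Vert_\op \leq 2a \leq 1/2$. If $|\lambda| \geq 1/2$, then $-T$ is $a$ times the average of $B(I-B)^{-1}$ over $B \in \{ \lambda J, \bar{\lambda} J \}$, where $J$ is the lower shift. Writing $\xi = (I-B)w$, we have
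\begin{equation*}
2 \re\big( \xi^* B (I-B)^{-1} \xi \big) + \Vert \xi \Vert^2 = \Vert w \Vert^2 - \Vert Bw \Vert^2 \geq 0.
\end{equation*}
In both cases the symmetric part of $I - T$ is at least $I/2$. As $U = (I-T)^{-1} - I$, the two operator bounds follow.

The function $a \mapsto \Vert U \Vert_F^2$ is continuous and vanishes at 0. It remains to see that it exceeds $2x$ at $a = a^*$. Let $\ell = \lceil 1/(a+d) \rceil + 3 \leq k$, and let $T_\ell$ and $U_\ell$ be the leading $\ell \times \ell$ blocks. We claim that
\begin{equation*}
\Vert T_\ell \Vert_F^2 = \sum_{h < \ell} (\ell - h)\, \phi_h^2 \geq c\, a^2 \ell^2.
\end{equation*}
If $|\lambda| < 1/2$, this holds because $\ell \leq 5$ and $\phi_1 = -a$. Otherwise $\phi_h = -a |\lambda|^h \cos(h\omega)$ with $\omega = \arg \lambda$, and $|\lambda|^\ell \geq c$. The claim then follows from $\max(|\cos h\omega|, |\cos 2h\omega|) \geq 1/2$, used for $h \leq \ell/4$.

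All these matrices are lower triangular and Toeplitz. Thus $T_\ell = U_\ell (I - T_\ell)$, where $\Vert T_\ell \Vert_\op \leq a\ell \leq 2$, and $U$ contains $\lfloor k/\ell \rfloor$ disjoint diagonal copies of $U_\ell$. Hence $\Vert U \Vert_F^2 \geq c\, k a^2/(a+d) \geq c\, x^2$.
\end{proof}

\subsection{Rough deviation bounds}

Let $\Omega_k = \{ \Vert \veps \Vert_k^2 \leq 2k \}$. We say that a property holds \emph{$(x,k)$-typically} if the probability that $\Omega_k$ occurs and the property fails is at most $C \mathrm{e}^{-x^2}$. The parameter $x$ is always assumed to exceed a large constant.

\begin{lem}
\label{LemDev}
Let $|\lambda|, |\mu| \leq 1$, let $Y^\lambda = \psi_\lambda * \veps$, and let $f$ be a series with $f_0 = 0$. Then, $(x,k)$-typically,
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\max_{t \leq k+1} |Y^\lambda_t| \leq x^2 \sqrt{k}$,
\item $\Vert f * \veps \Vert_k \leq x^2 \sqrt{k}\, \Vert f \Vert_k$,
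\item $|1 - \lambda \mu|\, |\langle Y^\lambda, Y^\mu \rangle_k| \leq 4 x^4 k$.
\end{enumerate}
\end{lem}
\begin{proof}
As in \citet{BercuTouati08}, the inequality $\mathrm{e}^{y - y^2/2} \leq 1 + y + y^2/2$ shows that $\exp \sum_{t \leq s} ( a_t \veps_t - a_t^2(\veps_t^2+1)/2 )$ is a supermartingale for any real predictable $(a_t)$. By Ville's maximal inequality, for any complex predictable $(a_t)$ and any $y, D > 0$,
\begin{equation}
\label{SelfNorm}
\dP \Big( \max_{s \leq k} |\langle a, \veps \rangle_s| > y,\ \sum_{t \leq k} |a_t|^2 (\veps_t^2 + 1) \leq D \Big) \leq 4\, \mathrm{e}^{-y^2/(4D)}.
\end{equation}
For (a), take $a_t = \mathrm{e}^{-\mathrm{i} t \arg \lambda}$ and $D = 3k$. Summation by parts gives $|Y^\lambda_t| \leq 2 \max_{s < t} |\langle a, \veps \rangle_s|$, and \eqref{SelfNorm} applies.

For (b), Parseval's identity gives
\begin{equation*}
\Vert f * \veps \Vert_k^2 \leq \frac{1}{2\pi} \int_0^{2\pi} \Big| \sum_{h \leq k} f_h\, \mathrm{e}^{\mathrm{i} h \omega} \Big|^2\, \Big| \sum_{t \leq k} \veps_t\, \mathrm{e}^{\mathrm{i} t \omega} \Big|^2 \mathrm{d}\omega.
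\end{equation*}
By \eqref{SelfNorm} and Minkowski's inequality, the $L^s$ norm of $\ind_{\Omega_k} \Vert f * \veps \Vert_k$ is at most $C \sqrt{sk}\, \Vert f \Vert_k$ for $s \geq 2$. Apply Markov's inequality with $s = x^2$.

For (c), the recursion $Y^\lambda_{t+1} = \lambda Y^\lambda_t + \veps_t$ yields
\begin{equation*}
(1 - \lambda\mu) \langle Y^\lambda, Y^\mu \rangle_k = \lambda \langle Y^\lambda, \veps \rangle_k + \mu \langle Y^\mu, \veps \rangle_k + \Vert \veps \Vert_k^2 - Y^\lambda_{k+1} Y^\mu_{k+1}.
\end{equation*}
By (a) and \eqref{SelfNorm} with $D = 3x^4k^2$, the first two terms are typically bounded by $x^4 k$. So are the last two.
\end{proof}

The next proof is a block small-ball argument in the spirit of \citet{Simchowitz18}.

\begin{lem}
\label{LemGram}
There is a constant $K$ such that, for any $\theta \in \Theta$ and any $m = 2^j \geq x^4$, we have $(x,m)$-typically
\begin{equation*}
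\forall\, f \in \cK_\theta, \qquad x^{-K} \sqrt{m}\, \Vert f \Vert_m \leq \Vert f * \veps \Vert_{m/4} \leq \Vert f * \veps \Vert_m \leq x^K \sqrt{m}\, \Vert f \Vert_m.
\end{equation*}
\end{lem}
\begin{proof}
Lemma \ref{LemDev}(b), applied to an orthonormal basis of $\cK_\theta$, gives the upper bound with the factor $\sqrt{p}\, x^2$.

Now fix $f$ with $\Vert f \Vert_m = 1$ and let $\ell = \lfloor m/(8x^3) \rfloor \geq p$. The interval $[1, m/4]$ contains $\lfloor x^3 \rfloor$ disjoint blocks $(s, s + 2\ell]$. For $t$ in the second half of such a block, $(f * \veps)_t$ is the sum of an $\cF_s$-measurable variable and of $\sum_{h < t-s} f_h \veps_{t-h}$. The latter is centered, independent of $\cF_s$ and of variance at least $\Vert f \Vert_\ell^2$. By the Marcinkiewicz--Zygmund inequality, the conditional $L^q$ and $L^2$ norms of $(f * \veps)_t$ are therefore comparable. The Paley--Zygmund inequality gives
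\begin{equation*}
\dP\big( |(f * \veps)_t| \geq \Vert f \Vert_\ell/2 \,\big|\, \cF_s \big) \geq c.
\end{equation*}
Hence, with conditional probability at least $c/2$, this event occurs for a proportion at least $c/2$ of the $\ell$ indices $t$. All the blocks fail with probability at most $\mathrm{e}^{-cx^3}$. If one of them succeeds, then $\Vert f * \veps \Vert_{m/4}^2 \geq c\, \ell\, \Vert f \Vert_\ell^2 \geq x^{-C} m$ by Lemma \ref{LemGrowth}.

Apply this to a net of the unit sphere of $\cK_\theta$ whose mesh is a large negative power of $x$. The net has at most $x^C$ points, and the upper bound extends the estimate to the whole sphere.
\end{proof}

\begin{lem}
\label{LemEnv}
Let $m \geq 2p$ and $V_t = \sup \{ |(f * \veps)_t| : f \in \cR_m,\ \Vert f \Vert_m \leq 1 \}$. For $t \leq m$, $V_t$ is $\cF_{t-1}$-measurable and $\Vert V_t \Vert_{L^q} \leq C \ln m$.
\end{lem}
\begin{proof}
The condition $\Vert f_{u,\lambda} \Vert_m \leq 1$ implies $\Vert u \Vert \leq C$. On $\{ \Vert u \Vert \leq C,\ |\lambda_i| \leq 1 + 1/m \}$, the first $m$ coefficients of $f_{u,\lambda}$ are $m^C$-Lipschitz in $(u,\lambda)$. The class thus contains a $1/m$-net for $\Vert \cdot \Vert_m$ with at most $m^C$ points. Restricting the supremum to this net changes $V_t$ by at most $\Vert \veps \Vert_m/m$. By symmetrization, Hoeffding's inequality for the random signs, and the bound $|f_h|^2 \leq C/h$ of Lemma \ref{LemGrowth}, the maximum over the net has an $L^q$ norm at most
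\begin{equation*}
C \sqrt{\ln m}\ \Big\Vert \sum_{h=1}^{t-1} \frac{\veps_{t-h}^2}{h} \Big\Vert_{L^{q/2}}^{1/2} \leq C \ln m. \qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem \ref{ThmMain}: upper bound}
\label{SecUpper}

For $m = 2^j$, let
\begin{equation*}
\Omega'_m = \Omega_m \cap \Big\{ \sum_{t \leq m} V_t^q\, (1 + |\veps_t|^q) \leq b_m^q \Big\}.
\end{equation*}
The second event fails with probability at most $C m (\ln m)^q\, b_m^{-q}$, which is summable in $j$. Together with the law of large numbers, this shows that $\Omega'_m$ a.s.\ occurs for all large $j$.

Let $\widetilde{\veps}_t$ be $\veps_t \ind_{\{ V_t |\veps_t| \leq b_m \}}$ minus its conditional mean given $\cF_{t-1}$. Its conditional variance is at most 1. On $\Omega'_m$ no truncation takes place, so that $V_t |\veps_t - \widetilde{\veps}_t| \leq C V_t^q\, b_m^{1-q}$. Hence
\begin{equation}
\label{Trunc}
V_t |\widetilde{\veps}_t| \leq 2 b_m \quad \text{everywhere}, \qquad \sum_{t \leq m} V_t |\veps_t - \widetilde{\veps}_t| \leq C b_m \quad \text{on } \Omega'_m.
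\end{equation}

The following lemma uses the method of mixtures, see \textit{e.g.} \citet{PenaKlassLai04}. We also mix over complex values of the roots, so that the mean value property controls a whole cell at once.

\begin{lem}[One cell]
\label{LemCell}
Let $0 < \delta < 1$ and $D > 0$. There is $x_0$ such that, for $m = 2^j$, for $x_0 \leq x \leq D \ln m$ and for the set $\mathcal{C} \subset \Theta$ of coefficients of any cell of generation $j$,
\begin{equation*}
\dP \Big( \Omega'_m \cap \Big\{ \max_{m/4 < k \leq m}\ \sup_{\theta \in \mathcal{C}} W_k(\theta) > x \Big\} \Big) \leq \mathrm{e}^{-(1-\delta) x/2}.
\end{equation*}
\end{lem}
\begin{proof}
Let $r > 0$ be small, and label the eigenvalues according to the boxes of the cell. Cut $\mathcal{C}$ into a number of pieces depending only on $r$ and $p$, with the following property. Each piece contains a point $\theta^0$, with spectrum $\lambda^0$, such that every spectrum $\lambda$ of the piece satisfies $|\lambda_i - \lambda^0_i| \leq r d_i$, where $d_i = d_m(\lambda^0_i)$. We fix a piece and consider the polydisk
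\begin{equation*}
\Delta = \{ \mu \in \dC^p : |\mu_i - \lambda_i^0| \leq 2 r d_i \text{ for all } i \}.
\end{equation*}
For $\mu \in \Delta$ we have $f_{u,\mu} \in \cR_m$ and
\begin{equation*}
f_{u,\lambda^0} = f_{u,\mu}\, \prod_{i=1}^p \big( 1 - (\mu_i - \lambda_i^0)\, \psi_{\lambda_i^0} \big).
\end{equation*}
By \eqref{Kernel}, this product and its inverse are within $Cr$ of 1 for the $\ell^1$ norm of the coefficients of degree at most $m$. That norm is submultiplicative and bounds convolutions. So, for $\mu, \mu' \in \Delta$ and $k \leq m$,
\begin{equation}
\label{Compare}
\Vert f_{u,\mu} * \veps \Vert_k \leq (1 + Cr)\, \Vert f_{u,\mu'} * \veps \Vert_k \qquad \text{and} \qquad \Vert f_{u,\mu} \Vert_m \leq 2\, \Vert f_{u,\mu'} \Vert_m.
\end{equation}

Equip $\dR^p$ with the norm $|u|_0 = \sqrt{m}\, \Vert f_{u,\lambda^0} \Vert_m$ and let $B = \{ |u|_0 \leq x^{K+1} \}$. For $(u,\mu) \in B \times \Delta$, the predictable process $g = \re (f_{u,\mu} * \veps)$ satisfies $|g_t| \leq 2 x^{K+1} m^{-1/2}\, V_t$. Since $m \geq \mathrm{e}^{x/D}$, it follows from \eqref{Trunc} that, for large $x$, we have $|g_t \widetilde{\veps}_t| \leq r$ everywhere and $|\langle g, \veps - \widetilde{\veps} \rangle_k| \leq 1$ on $\Omega'_m$. As $\mathrm{e}^y \leq 1 + y + (1+r) y^2/2$ for $|y| \leq r$, the process
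\begin{equation*}
\Pi_k = \frac{1}{\mathrm{vol}(B \times \Delta)} \int_{B \times \Delta} \exp \Big( \langle g, \widetilde{\veps} \rangle_k - \frac{1+r}{2}\, \Vert g \Vert_k^2 \Big)\, \mathrm{d}u\, \mathrm{d}\mu \qquad (0 \leq k \leq m)
\end{equation*}
is a positive supermartingale starting from 1.

Suppose that $\Omega'_m$ occurs, that the conclusion of Lemma \ref{LemGram} holds at $\theta^0$, and that $W_k(\theta) > x$ for some $m/4 < k \leq m$ and some $\theta$ of the piece, with spectrum $\lambda$. By \eqref{VarW}, there is $u^* \in \dR^p$ such that
\begin{equation*}
\Vert f_{u^*,\lambda} * \veps \Vert_k = \sqrt{x} \qquad \text{and} \qquad \langle f_{u^*,\lambda} * \veps, \veps \rangle_k \geq x.
\end{equation*}
By \eqref{Compare} and Lemma \ref{LemGram}, $|u^*|_0 \leq 2 x^{K + 1/2}$. The set
\begin{equation*}
\mathcal{O} = \{ |u - u^*|_0 \leq x^{-K} \} \times \{ |\mu_i - \lambda_i| \leq r d_i \text{ for all } i \}
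\end{equation*}
is thus contained in $B \times \Delta$, with relative volume $4^{-p} x^{-p(2K+1)}$. The same two results give $\Vert g \Vert_k \leq (1 + Cr)(\sqrt{x} + 1)$ on $\mathcal{O}$.

Now $\langle f_{u,\mu} * \veps, \veps \rangle_k$ is linear in $u$ and polynomial in $\mu$. The mean of $\langle g, \veps \rangle_k$ over $\mathcal{O}$ therefore equals its value at the center, which is at least $x$. By Jensen's inequality,
\begin{equation*}
\Pi_k \geq x^{-C} \exp \Big( x - 1 - \frac{1 + Cr}{2}\, (\sqrt{x} + 1)^2 \Big).
\end{equation*}
Apply Ville's inequality, add the probability $C\mathrm{e}^{-x^2}$ from Lemma \ref{LemGram}, and sum over the pieces. The result follows by taking $r$ small in terms of $\delta$, and then $x_0$ large.
\end{proof}

Number the visited cells $i = 1, 2, \ldots$ in the order of their first visit, so that those visited up to row $n$ are the first $N_n$. If the $i$-th cell has generation $\log_2 m_i$, then $i \leq (4 m_i)^p$. For large $i$, Lemma \ref{LemCell} thus applies with $x_i = 2 (1-\delta)^{-2} \ln i$, and gives the summable bound $i^{-1/(1-\delta)}$. By the Borel--Cantelli lemma, the supremum over the $i$-th cell is a.s.\ at most $x_i$ for all large $i$. The remaining suprema are finite by \eqref{VarW}. Letting $\delta \to 0$, we get the upper bound in the slightly stronger form
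\begin{equation}
\label{Upper}
\limsup_{n \to +\infty}\ \frac{1}{2 \ln N_n}\ \max_{n' \leq n}\ \sup_{\theta \in \cT_{n'}}\ \max_{n'/2 < k \leq n'} W_k(\theta) \leq 1 \qquad \text{a.s.}
\end{equation}

\subsection{Proof of Theorem \ref{ThmMain}: lower bound}
\label{SecLower}

Distinct cells may share some of their roots, and the corresponding statistics are then strongly dependent. We arrange the cells in a tree with one level per root, and ask each root for a contribution proportional to the entropy of its level. This is the picture behind the generalized random energy model of \citet{Derrida85}. We implement it by a change of measure, which remains available on the unit circle, where there is no Gaussian approximation.

\begin{lem}[Many cells]
\label{LemMany}
Let $0 < \delta < 1/(p+4)$ and let $N$ be large enough in terms of $\delta$. Suppose that the pairs $(k_v, \theta_v)$, $1 \leq v \leq N$, have distinct cells and that $k_v \geq N^{1/(2p)}$ for all $v$. Then
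\begin{equation*}
\dP \Big( \max_{v \leq N} W_{k_v}(\theta_v) \geq 2 \big( 1 - (p+4)\delta \big) \ln N \Big) \geq 1 - (\ln N)^{-c}.
\end{equation*}
\end{lem}
\begin{proof}
Put $x = \ln N$ and $R = x^9$. Note that $k_v \geq \mathrm{e}^{x/(2p)}$ exceeds any fixed power of $x$. All the estimates below are uniform in $v$.

\smallskip
\noindent \textit{Step 1: the tree.} A \emph{site} is a pair $(k,\lambda)$ with $|\lambda| \leq 1$, and its box is the box of $\lambda$ in the generation of $k$. Given two sites $(k,\lambda)$ and $(k',\lambda')$, write $d = d_k(\lambda)$ and $d' = d_{k'}(\lambda')$. They are called \emph{close} if
\begin{equation*}
R^{-2} \leq k/k' \leq R^2 \qquad \text{and} \qquad \min \big( |\lambda - \lambda'|, |\bar{\lambda} - \lambda'| \big) \leq R \sqrt{d d'},
\end{equation*}
and \emph{distant} otherwise. For close sites, both $1/k$ and $1/k'$ are at most $R/\sqrt{kk'} \leq R \sqrt{dd'}$. Hence $|d - d'| \leq 2R\sqrt{dd'}$, and $(3R)^{-2} \leq d'/d \leq (3R)^2$. Comparing areas, the sites close to some site of a given box occupy at most $CR^8$ boxes in each of $O(\ln R)$ generations. This makes at most $R^9$ boxes in all.

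Label the eigenvalues of $A_{\theta_v}$ as $\lambda_{v,1}, \ldots, \lambda_{v,p}$ in any way, and let $B_{v,l}$ be the box of the site $s_{v,l} = (k_v, \lambda_{v,l})$. Let $n_l(v)$ be the number of $w$ such that $B_{w,i} = B_{v,i}$ for all $i \leq l$, so that $n_0(v) = N$ and $n_p(v) = 1$. Set $D_{v,l} = n_{l-1}(v)/n_l(v)$. If $v$ is drawn uniformly, $1/D_{v,l}$ is the conditional probability of its $l$-th box given the previous ones. Call $l$ \emph{active} for $v$ if $D_{v,l} \geq N^\delta$, and let $I_v$ be the set of active indices. Since $\prod_l D_{v,l} = N$,
\begin{equation}
\label{Entropy}
(1 - p\delta)\, x \leq \sum_{l \in I_v} \ln D_{v,l} \leq x.
\end{equation}

Call $v$ \emph{regular} if its active sites are pairwise distant. Given the previous boxes, an active box has conditional probability at most $N^{-\delta}$. So the proportion of irregular $v$ is at most $p^2 R^9 N^{-\delta}$.

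Let $I_{vw}$ be the set of $l \in I_w$ such that $s_{w,l}$ is close to one of the sites of $v$. For such $l$, the box $B_{w,l}$ belongs to a set $\mathcal{B}_v$ of at most $pR^9$ boxes. Therefore, for every $v$,
\begin{equation}
\label{Overlap}
\frac{1}{N} \sum_{w} \prod_{l \in I_{vw}} D_{w,l}^{1-\delta} \leq \frac{1}{N} \sum_{w} \prod_{l=1}^p \Big( 1 + D_{w,l}^{1-\delta}\, \ind_{\{ l \in I_w,\ B_{w,l} \in \mathcal{B}_v \}} \Big) \leq \big( 1 + p R^9 N^{-\delta^2} \big)^p.
\end{equation}
The last bound is obtained by integrating out the boxes of $w$ in the order $l = p, \ldots, 1$.

\smallskip
\noindent \textit{Step 2: the feedbacks.} For $l \in I_v$, let
\begin{equation*}
y_{v,l} = 2 (1 - 2\delta) \ln D_{v,l} \in [\delta x, 2x].
\end{equation*}
Let $\phi_{v,l}$, $T_{v,l}$ and $U_{v,l}$ be given by Lemma \ref{LemFeed} for the site $s_{v,l}$ and the value $y_{v,l}$. Note that $\phi_{v,l} \in \cK_{\theta_v}$. Define $g^{v,l}_t = (\phi_{v,l} * \veps)_t$ for $t \leq k_v$ and $g^{v,l}_t = 0$ for $t > k_v$. Norms and brackets without an index are taken over all $t$.

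Consider two distant active sites $s_{v,l} = (k,\lambda)$ and $s_{w,l'} = (k',\lambda')$ with $k \leq k'$. We claim that, $(x,k)$-typically,
\begin{equation}
\label{Cross}
|\langle g^{v,l}, g^{w,l'} \rangle| \leq 4/x.
\end{equation}
Indeed, the left-hand side is at most
\begin{equation*}
x^4 \sqrt{\frac{dd'}{kk'}}\ \max_{\mu \in \{ \lambda', \bar{\lambda}' \}} |\langle Y^\lambda, Y^\mu \rangle_k|.
\end{equation*}
If $k' > R^2 k$, bound the maximum by $2 x^4 k/\sqrt{dd'}$, using Lemma \ref{LemDev}(b) and \eqref{Kernel}. Otherwise $|1 - \lambda\mu| \geq |\lambda - \bar{\mu}| > R \sqrt{dd'}$, and Lemma \ref{LemDev}(c) applies. Both cases lead to the bound $4x^8/R = 4/x$.

Suppose in addition that $w = v$, so that $k' = k$. The identity $\psi_\lambda \psi_\mu = (\psi_\lambda - \psi_\mu)/(\lambda - \mu)$ and \eqref{Kernel} give $\Vert \phi_{v,l}\, \phi_{v,l'} \Vert_k \leq 2x^4/(R\sqrt{k})$. By Lemma \ref{LemDev}(b), we have $(x,k)$-typically
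\begin{equation}
\label{Compose}
\Vert T_{v,l}\, g^{v,l'} \Vert_k \leq 1/x.
\end{equation}

Finally, consider a single active site $s_{v,l} = (k,\lambda)$. If $\max_{t \leq k} |\veps_t| \leq b_k$, then $|Y^\lambda_t| \leq 2b_k/d$ for $t \leq k$. The geometric mean of this bound and of Lemma \ref{LemDev}(a) gives $|g^{v,l}_t| \leq 2x^3 k^{-\gamma/2}$. Hence, $(x,k)$-typically,
\begin{equation}
\label{Small}
\max_{t \leq k} |\veps_t| \leq b_k \quad \Longrightarrow \quad \max_t |g_t^{v,l}| \leq x^{-10}.
\end{equation}

\smallskip
\noindent \textit{Step 3: the changes of measure.} Let $\chi_t$ be the variable $\veps_t \ind_{\{ |\veps_t| \leq x \}}$, centered and scaled to unit variance. Then $|\chi_t| \leq 3x$ and $\dE[\veps_t \chi_t] = 1 + O(x^{-\nu/2})$. Its log-Laplace transform satisfies $\Lambda(a) = a^2/2 + O(x^3 |a|^3)$ for $|a| \leq 1/x$. For a bounded predictable process $H$ that vanishes after a fixed time, the variable
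\begin{equation*}
\cE(H) = \exp \sum_t \big( H_t\, \chi_t - \Lambda(H_t) \big)
\end{equation*}
has mean 1.

Let $\tau_v$ be the first $t$ such that $|g_t^{v,l}| > x^{-10}$ or $\Vert g^{v,l} \Vert_t^2 > 3x$ for some $l \in I_v$. The processes $\widetilde{g}^{\,v,l}_t = g^{v,l}_t \ind_{\{ t < \tau_v \}}$ are predictable. Consider at most $2p$ such processes $\widetilde{g}^{\,(i)}$. On the event where their pairwise brackets are all at most $4/x$ in absolute value,
\begin{equation}
\label{Factor}
\ln \cE \Big( \sum_i \widetilde{g}^{\,(i)} \Big) = \sum_i \Big( \langle \widetilde{g}^{\,(i)}, \chi \rangle - \frac{1}{2} \Vert \widetilde{g}^{\,(i)} \Vert^2 \Big) + O(1/x).
\end{equation}

For a regular $v$, set $G^v = \sum_{l \in I_v} \widetilde{g}^{\,v,l}$, $L_v = \cE(G^v)$ and $\mathrm{d}\dQ_v = L_v\, \mathrm{d}\dP$. Let $E_v$ be the event on which the following conditions hold:
\begin{itemize}
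\item $\Omega_{k_v}$ occurs and $\tau_v > k_v$;
\item $|\langle g^{v,l}, g^{v,l'} \rangle| \leq 4/x$ for all distinct $l, l' \in I_v$;
\item for each $l \in I_v$, the numbers $\Vert g^{v,l} \Vert^2$, $\langle g^{v,l}, \veps \rangle$ and $\langle g^{v,l}, \chi \rangle$ are within $\delta y_{v,l}/3$ of $y_{v,l}$.
\end{itemize}
On $E_v$, we have for each $l \in I_v$
\begin{equation}
\label{Cap}
\langle g^{v,l}, \chi \rangle - \frac{1}{2} \Vert g^{v,l} \Vert^2 \leq \frac{1+\delta}{2}\, y_{v,l} \leq (1-\delta) \ln D_{v,l},
\end{equation}
and thus $L_v \leq 2N$. Moreover, taking $f = \sum_{l \in I_v} \phi_{v,l}$ in \eqref{VarW} and using \eqref{Entropy}, we get on $E_v$
\begin{equation}
\label{WLarge}
W_{k_v}(\theta_v) \geq (1-\delta) \sum_{l \in I_v} y_{v,l} - C/x \geq 2 \big( 1 - (p+4)\delta \big)\, x.
\end{equation}

\smallskip
\noindent \textit{Step 4: first moment.} We show that $\dQ_v(E_v) \geq 1 - x^{-c}$. Drop the index $v$, and call an event \emph{likely} if its $\dQ$-probability is at least $1 - x^{-c}$.

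Under $\dQ$, the conditional law of $\veps_t$ given $\cF_{t-1}$ has density
\begin{equation*}
1 + G_t \chi_t + O(x^2 G_t^2) = 1 + O(x^{-9})
\end{equation*}
with respect to the original law. The conditional means of $\veps_t$ and $\chi_t$ are thus both equal to $G_t (1 + O(x^{-\nu/2}))$. Consequently,
\begin{equation*}
\veps = \eta + G + \zeta \qquad \text{with} \qquad \Vert \zeta \Vert \leq C x^{(1-\nu)/2},
\end{equation*}
where $\eta$ is a $\dQ$-martingale difference sequence with conditional variances $1 + O(x^{-9})$ and bounded conditional moments of order $q$.

Since $\Vert \widetilde{g}^{\,l} \Vert^2 \leq 3x$, Chebyshev's inequality shows that the estimates
\begin{equation}
\label{Drift}
\langle \widetilde{g}^{\,l}, \veps \rangle = \langle \widetilde{g}^{\,l}, G \rangle + O(x^{1-c}) \qquad \text{and} \qquad \langle \widetilde{g}^{\,l}, \chi \rangle = \langle \widetilde{g}^{\,l}, G \rangle + O(x^{1-c})
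\end{equation}
are likely. In particular $\{ L \leq \mathrm{e}^{Cx} \}$ is likely. The event $\{ \max_{t \leq k} |\veps_t| \leq b_k \}$ is likely by Markov's inequality. So is $\Omega_k$, by Burkholder's inequality in $L^{q/2}$ applied to the conditionally centered $\veps_t^2$. For any event $F$, we have
\begin{equation*}
\dQ\big( F \cap \Omega_k \cap \{ L \leq \mathrm{e}^{Cx} \} \big) \leq \mathrm{e}^{Cx}\, \dP(F \cap \Omega_k).
\end{equation*}
Every $(x,k)$-typical property is therefore likely. This covers \eqref{Cross} and \eqref{Compose} for the active sites of $v$ and, by \eqref{Small}, the bound $\max_{l,t} |g^l_t| \leq x^{-10}$.

Next, let $\Sigma = U_l\T U_l$, so that $\tr \Sigma = y_l$, $\Vert \Sigma \Vert_F^2 \leq 9 y_l$ and $0 \leq \Sigma_{tt} \leq 9$. Write
\begin{equation*}
\Vert U_l\, \eta \Vert_k^2 = \sum_t \Sigma_{tt}\, \eta_t^2 + 2 \sum_t \eta_t \sum_{s < t} \Sigma_{st}\, \eta_s.
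\end{equation*}
The second sum is a martingale with second moment at most $C \Vert \Sigma \Vert_F^2 \leq Cx$. The first is $y_l (1 + O(x^{-9}))$ plus a martingale whose $L^{q/2}$ norm is at most $C (\sum_t \Sigma_{tt}^{q/2})^{2/q} \leq C x^{2/q}$. Hence the estimate $\Vert U_l\, \eta \Vert_k^2 = y_l + O(x^{1-c})$ is likely.

We now work on the intersection of these likely events, and let $t = \min(\tau, k)$. At all times before $t$, we have $\veps - g^l = \eta + \zeta + \sum_{l' \neq l} g^{l'}$. Furthermore $g^l = T_l\, \veps = U_l (\veps - g^l)$, and $U_l$ is strictly lower triangular. Thus
\begin{equation*}
g^l = U_l \Big( \eta + \zeta + \sum_{l' \neq l} g^{l'} \Big) \qquad \text{up to and including time } t.
\end{equation*}
By Lemma \ref{LemFeed} and \eqref{Compose},
\begin{equation*}
\Vert g^l - U_l\, \eta \Vert_t \leq 3 \Vert \zeta \Vert + 2 \sum_{l' \neq l} \Vert T_l\, g^{l'} \Vert_k \leq C x^{(1-\nu)/2}.
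\end{equation*}
So $\Vert g^l \Vert_t^2 \leq y_l + O(x^{1-c}) < 3x$ for every active $l$. Neither condition defining $\tau$ is met at time $t$, whence $\tau > k$. The same display then gives $\Vert g^l \Vert^2 = y_l + O(x^{1-c})$. Together with \eqref{Cross} and \eqref{Drift}, this shows that $E_v$ occurs.

\smallskip
\noindent \textit{Step 5: second moment.} Let
\begin{equation*}
Z = \frac{1}{N} \sum_{v \text{ regular}} L_v\, \ind_{E_v}.
\end{equation*}
By Steps 1 and 4, $\dE[Z] \geq 1 - x^{-c}$. For regular $v$ and $w$, possibly equal, the active sites of $v$ and the sites $s_{w,l}$ with $l \in I_w \setminus I_{vw}$ are pairwise distant. By \eqref{Cross}, all the corresponding brackets are at most $4/x$ on $E_v \cap E_w$, outside an event of probability $C \mathrm{e}^{-x^2}$. When they are, \eqref{Factor} and \eqref{Cap} give
\begin{equation*}
L_v\, L_w \leq \mathrm{e}^{C/x}\ \cE \Big( G^v + \sum_{l \in I_w \setminus I_{vw}} \widetilde{g}^{\,w,l} \Big) \prod_{l \in I_{vw}} D_{w,l}^{1-\delta}.
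\end{equation*}
On the exceptional event we use $L_v L_w \leq 4N^2$. Since $\cE(\cdot)$ has mean 1, \eqref{Overlap} yields
\begin{equation*}
\dE[Z^2] \leq \mathrm{e}^{C/x} \big( 1 + p R^9 N^{-\delta^2} \big)^p + C N^2\, \mathrm{e}^{-x^2} \leq 1 + C/x.
\end{equation*}
Therefore $\dP(Z > 0) \geq \dE[Z]^2/\dE[Z^2] \geq 1 - x^{-c}$. If $Z > 0$, some $E_v$ occurs, and \eqref{WLarge} ends the proof.
\end{proof}

We return to the theorem. Let $n_i$ be the first $n$ such that $\ln N_n \geq (1+\delta)^i$. In each of the $N_{n_i}$ visited cells, choose a pair $(k,\theta)$ with $k \leq n_i$ and $\theta \in \cT_k$. At most $8^p N_{n_i}^{1/2}$ of these pairs have $k < N_{n_i}^{1/(2p)}$. We discard them and apply Lemma \ref{LemMany} to the others. The probability of failure is $O((1+\delta)^{-ci})$, which is summable. For $n_i \leq n < n_{i+1}$, we have $\ln N_n \leq (1+\delta) \ln N_{n_i}$. The Borel--Cantelli lemma and the monotonicity of the maximum give
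\begin{equation*}
\liminf_{n \to +\infty}\ \frac{1}{2 \ln N_n}\ \max_{k \leq n}\ \sup_{\theta \in \cT_k} W_k(\theta) \geq \frac{1 - (p+4)\delta}{1 + \delta} \qquad \text{a.s.}
\end{equation*}
Let $\delta \to 0$. With \eqref{Upper}, Theorem \ref{ThmMain} is proved. \qed

\begin{rem}
\label{RemInit}
Theorem \ref{ThmMain} remains true if row $k$ starts from any random vector with $\Vert \Phi_{k,0} \Vert = O(k^{1/2 - \epsilon})$ a.s., for some $\epsilon > 0$. Let $m = 2^j$, where $j$ is the generation of $k$. The matrix with columns $A_\theta^i e_1$, $0 \leq i < p$, is unit triangular with bounded entries. So $\Phi_{k,0} = \sum_i a_i A_\theta^i e_1$ with $|a_i| \leq C \Vert \Phi_{k,0} \Vert$. The regressor $f * \veps$ then becomes $f * \veps + \widetilde{f}$, where $\widetilde{f}_t = \sum_i a_i f_{t+i}$. We have $\widetilde{f} \in \cK_\theta$ and, by \eqref{CH}, $\Vert \widetilde{f} \Vert_m \leq C \Vert \Phi_{k,0} \Vert\, \Vert f \Vert_m$. Almost surely for large $j$, uniformly in $k$, $\theta$ and $f$,
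\begin{equation*}
|\langle \widetilde{f}, \veps \rangle_k| \leq (\ln m)^2\, \Vert \widetilde{f} \Vert_m \qquad \text{and} \qquad \Vert f * \veps \Vert_k \geq (\ln m)^{-C} \sqrt{m}\, \Vert f \Vert_m.
\end{equation*}
The first bound comes from the proof of Lemma \ref{LemEnv}, applied to the sums $\sum_{h \leq k} f_h \veps_h$ with an extra maximum over $k \leq m$. The second comes from \eqref{Compare} and Lemma \ref{LemGram}, applied with $x = \ln m$ in each of the $O(m^p)$ pieces. By \eqref{VarW}, $\sqrt{W_k(\theta)}$ changes by $o(1 + \sqrt{W_k(\theta)})$, uniformly in $\theta$.
\end{rem}

\subsection{Proof of Corollaries \ref{CorCons} and \ref{CorLIL}, and of Proposition \ref{PropCov}}
\label{SecCor}

\begin{proof}[Proof of Corollary \ref{CorCons}]
For a spectrum $\lambda$ in the closed disk, the coefficients of $\prod_i (1 - \lambda_i z)$ have $\ell^1$ norm at most $2^p$. By the law of large numbers, a.s.\ and uniformly in $\theta \in \Theta$ and $u \in \dR^p$,
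\begin{equation}
\label{LamMin}
u\T S_n(\theta)\, u = \Vert f_{u,\lambda} * \veps \Vert_n^2 \geq 4^{-p}\, \Vert (u_1 z + \cdots + u_p z^p) * \veps \Vert_n^2 = (4^{-p} + o(1))\, n\, \Vert u \Vert^2.
\end{equation}
Thus $\Vert \whn - \theta_n \Vert^2 \leq (4^p + o(1))\, W_n/n$, and Theorem \ref{ThmMain} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorLIL}]
For large $k$, the dominant eigenvalue of $A_k$ is real, has a fixed sign and lies in the ring of index $\lfloor \log_2 v_k \rfloor$. The other eigenvalues stay in a compact subset of the open disk, which meets a bounded number of boxes in each generation. So $N_n \asymp N'_n$, and \eqref{Limsup} gives the formula for $\kappa$.

We have $\log_2 n \leq N'_n = O((\ln n)^2)$, and $N'_n = O(\ln n)$ when both coordinates of the pairs are nondecreasing. Finally, let $\kappa \in [1,2]$. For $k$ in generation $j$, take
\begin{equation*}
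v_k = k^\alpha\, 2^{\,(k \bmod r_j)} \qquad \text{with} \qquad r_j = \big\lceil j^{\kappa-1}/\ln(j+2) \big\rceil \quad (j \geq 1).
\end{equation*}
Since $r_j = o(j)$, we have $v_n = n^{\alpha + o(1)}$. Generation $j$ contributes a number of pairs of order $r_j$, so that $N'_n = (\ln n)^{\kappa + o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropCov}]
Let $v_n = 1/(1-\rho_n)$, $B = \Gamma_n^{-1/2} A_n \Gamma_n^{1/2}$ and $b = \Gamma_n^{-1/2} e_1$. Then $\sum_\ell B^\ell b\, b\T (B\T)^\ell = I_p$ and $BB\T + b\, b\T = I_p$, so that $B$ is a contraction. For $s = \lceil v_n \ln(4p) \rceil$, the eigenvalues of $B^s$ have modulus at most $1/(4p)$. The Cayley--Hamilton theorem gives $\Vert B^{ps} \Vert_\op \leq (1 + 1/(4p))^p - 1 \leq 1/2$. Hence $\sum_\ell \Vert B^\ell \Vert_\op^2 \leq C v_n$.

Set $\widetilde{\Phi}_k = \Gamma_n^{-1/2} \Phi_k(\theta_n)$, and define $\widetilde{S}_k$ and $\widetilde{M}_k$ accordingly. The variance decomposition used by \citet{BadreauProia23a}, obtained by summing the recursion for $\widetilde{\Phi}_t \widetilde{\Phi}_t\T$, reads
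\begin{equation*}
\widetilde{S}_k - B \widetilde{S}_k B\T = \Vert \veps \Vert_k^2\, b\, b\T + \big( B \widetilde{M}_k\, b\T + b\, \widetilde{M}_k\T B\T \big) - \widetilde{\Phi}_k \widetilde{\Phi}_k\T.
\end{equation*}
Solving this equation term by term gives $\widetilde{S}_k = \Vert \veps \Vert_k^2\, I_p + F_k - R_k$, where $R_k$ is positive semidefinite and
\begin{equation*}
\Vert R_k \Vert_\op \leq C v_n \Vert \widetilde{\Phi}_k \Vert^2, \qquad \Vert F_k \Vert_\op^2 \leq C v_n \Vert \widetilde{M}_k \Vert^2 \leq C v_n\, W_k(\theta_n)\, \tr \widetilde{S}_k.
\end{equation*}
The bound on $F_k$ uses the Cauchy--Schwarz inequality and $\sum_\ell \Vert B^\ell b \Vert^2 = p$.

By \eqref{Upper} and the hypothesis, $v_n W_k(\theta_n) = o(n)$ a.s., uniformly in $n/2 < k \leq n$. Taking traces, we get $\tr \widetilde{S}_n = O(n)$, and then $F_k = o(n)$ for those $k$. In particular $\widetilde{S}_n \leq (n + o(n))\, I_p$. Conversely, since $\tr \widetilde{S}_n = \sum_{k<n} \Vert \widetilde{\Phi}_k \Vert^2$, one of the last $\lceil \sqrt{n v_n}\, \rceil$ indices $k < n$ satisfies $\Vert \widetilde{\Phi}_k \Vert^2 = O(\sqrt{n/v_n})$. For this index, $k = n - o(n)$ and $R_k = O(\sqrt{n v_n}) = o(n)$. Thus $\widetilde{S}_n \geq \widetilde{S}_k \geq (n - o(n))\, I_p$.
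\end{proof}

\section{Applications and perspectives}
\label{SecAppli}

Theorem \ref{ThmMain} also measures what happens when the coefficients are chosen after the noise has been drawn. This is the situation of any procedure that scans the parameter space with common random numbers. Let $\Theta_{\dR} \subset \Theta$ be the set of coefficients whose companion matrix has a real spectrum.

\begin{cor}
\label{CorSup}
Under \ref{H1}, almost surely,
\begin{equation*}
\max_{k \leq n}\, \sup_{\theta \in \Theta_{\dR}} W_k(\theta) \sim 2(p+1) \ln \ln n \qquad \text{and, for } p \geq 2, \qquad \max_{k \leq n}\, \sup_{\theta \in \Theta} W_k(\theta) \sim 2 \lfloor p/2 \rfloor \ln n.
\end{equation*}
\end{cor}
\begin{proof}
The real axis meets $2j+1$ boxes of generation $j$. The spectra made of $r$ non-real conjugate pairs and $p - 2r$ real eigenvalues therefore occupy a number of cells of order $2^{jr} j^{p-2r}$. Summing over $j$ gives $N_n \asymp (\ln n)^{p+1}$ for $\cT_k = \Theta_{\dR}$, and $N_n = n^{\lfloor p/2 \rfloor + o(1)}$ for $\cT_k = \Theta$.
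\end{proof}

In view of \eqref{LamMin}, there is a single event of probability one on which the OLS estimator is consistent for all non-explosive arrays at once, including those that depend on the noise. The error is $O(\sqrt{\ln n/n})$ in general, and $O(\sqrt{\ln \ln n/n})$ for real spectra.

To conclude, the almost sure size of the studentized error is determined to first order by the number of cells that the array visits. Several questions remain open. We have not identified the second-order term, which should depend on $p$ and on the shape of the tree of Section \ref{SecLower}. The rate in Corollary \ref{CorCons} is only an upper bound, and it may not be sharp, because the roots that contribute most to $N_n$ are also the most accurately estimated. We do not know whether a finite variance is enough in Theorem \ref{ThmMain}. Finally, mildly explosive arrays are not covered, since Lemma \ref{LemGrowth} fails for them.

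\end{document}
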